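# A Short Convergence Proof for Inexact FISTA-like Methods with Adaptive Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grillo, Helou and Santos showed that FISTA keeps its $O(1/k^2)$ rate when the stepsize is found by adaptive backtracking and the proximal step obeys only a relative error rule with delay. Their main theorem is an energy inequality, obtained through three lemmas. We prove the same inequality, with the same hypotheses and constants, without any auxiliary result. Each iteration determines two affine functions whose sum is constant. Evaluating this sum at one point gives the error rule, and evaluating it at another gives the change in energy. We also shorten the analysis of the line search to one paragraph.

**Keywords:** Proximal Gradient, Accelerated Methods, Relative Error Rules

## 1. Introduction

This note concerns the composite problem

$$\min_{x\in\mathbb{R}^n}\{F(x):=f(x)+\phi(x)\},\tag{1}$$

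under the following standing hypothesis.

**Assumption 1.** *In (1),*

- *$f:\mathbb{R}^n\to\mathbb{R}$ is convex and has an $L_f$-Lipschitz gradient;*
- *$\phi:\mathbb{R}^n\to(-\infty,\infty]$ is a proper closed convex function.*

We use the Euclidean norm and inner product, and $x_*$ denotes any minimizer of $F$. For $\epsilon\ge0$, we write

$$\partial_\epsilon\phi(x):=\{p\in\mathbb{R}^n:\ \phi(z)\ge\phi(x)+\langle p,z-x\rangle-\epsilon\ \text{ for all } z\in\mathbb{R}^n\}.$$

FISTA [4] solves (1) at the rate $O(1/k^2)$, provided that the proximal operator of $\phi$ is computed exactly. Building on Solodov and Svaiter [13], Bello-Cruz et al. [5] replaced this requirement by a relative error rule, obtaining inexact FISTA (IFISTA). Related methods that combine relative errors, absolute errors and backtracking are studied in [1, 9].

Grillo, Helou and Santos [7] equipped IFISTA with an adaptive line search. Using a technique related to [8], they also introduced a *delay*: the slack left in the inequalities of one iteration may be spent as extra error in the next. Their convergence theory rests on the energy inequality [7, Theorem 1].

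The only earlier proof of that inequality known to us is the original one, which follows the pattern of [4]. It derives a proximal gradient inequality, applies it at two points, and reassembles a weighted sum into squared norms. A shorter pattern is known for exact FISTA [6, 3, 2]. It still needs the proximal gradient inequality, and it discards slack on which the delay depends (see Section 3.1).

**Contributions.** We simplify both parts of the convergence analysis in [7]:

(i) we prove [7, Theorem 1] in full by evaluating one constant function at two points, with no proximal gradient inequality, three-point identity or estimate sequence;

(ii) we obtain the line search estimates of [7, Lemmas 4–6 and Proposition 1] in one paragraph, by noting that the momentum parameters do not depend on the outcome of the line search.

Separately, Section 3.2 gives a counterexample to a secondary claim in [7, Corollary 1]. That claim plays no role in the main theorem or in the $O(1/k^2)$ rate.

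## 2. The energy inequality for inexact FISTA-like algorithms

We first recall the error rule and the framework of [7].

**Definition 1** (Relative error rule with delay). *Let $\tau\in(0,1]$, $y\in\mathbb{R}^n$, $L>0$, $\alpha\in[0,\frac{1-\tau}{\tau}L]$ and $\delta\ge0$. The set $J^\tau(y,L,\alpha,\delta)$ consists of the triples $(x,v,\epsilon)$ with $\epsilon\ge0$ and*

$$v\in\partial_\epsilon\phi(x)+\frac{L}{\tau}(x-y)+\nabla f(y),\tag{2}$$

$$\|\tau v\|^2+2\tau\epsilon L\le L\big((1-\tau)L-\alpha\tau\big)\|x-y\|^2+2\tau\delta L.\tag{3}$$

**Framework 1.** *Fix $x_0\in\mathbb{R}^n$, $\tau\in(0,1]$, $L_0>0$ and $\delta_0\ge0$, and put $x_{-1}:=x_0$, $t_0:=0$, $v_0:=0$. For every $k\ge1$, suppose that $L_k>0$, $\alpha_k\in[0,\frac{1-\tau}{\tau}L_k]$, and*

$$t_k\ge1,\qquad \frac{t_k(t_k-1)}{L_k}\le\frac{t_{k-1}^2}{L_{k-1}},\tag{4}$$

$$y_k=x_{k-1}-\frac{t_{k-1}}{t_k}\frac{\tau}{L_{k-1}}v_{k-1}+\frac{t_{k-1}-1}{t_k}(x_{k-1}-x_{k-2}),\tag{5}$$

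$$(x_k,v_k,\epsilon_k)\in J^\tau(y_k,L_k,\alpha_k,\delta_{k-1}),\tag{6}$$

$$0\le\delta_k\le\frac{L_{k+1}}{L_k}\frac{t_k^2}{t_{k+1}^2}\,\Delta^k.\tag{7}$$

*Here $\Delta^k:=\Delta_a^k+(1-\frac1{t_k})(\Delta_b^k+\Delta_c^k)$, where, with $p_k:=v_k+\frac{L_k}{\tau}(y_k-x_k)-\nabla f(y_k)$,*

$$\begin{aligned}
\Delta_a^k&:=f(y_k)+\langle\nabla f(y_k),x_k-y_k\rangle+\tfrac{L_k}{2}\|x_k-y_k\|^2-f(x_k),\\
\Delta_b^k&:=f(x_{k-1})-f(y_k)-\langle\nabla f(y_k),x_{k-1}-y_k\rangle,\\
\Delta_c^k&:=\phi(x_{k-1})-\phi(x_k)-\langle p_k,x_{k-1}-x_k\rangle+\epsilon_k.
\end{aligned}$$

Condition (4) forces $t_1=1$. Inclusion (2) says that $p_k\in\partial_{\epsilon_k}\phi(x_k)$, so $F(x_k)$ is finite for $k\ge1$. The values $F(x_0)$ and $\Delta_c^1$ may be infinite, but they occur only in terms with the coefficient $t_0^2=0$ or $1-1/t_1=0$. Such terms are read as zero.

**Theorem 1** ([7, Theorem 1]). *In Framework 1, let $u_k:=t_k\big(x_k-\frac{\tau}{L_k}v_k-x_{k-1}\big)+x_{k-1}-x_*$ for $k\ge0$. Then, for every $k\ge1$,*

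$$\frac{2\tau t_k^2}{L_k}\big(F(x_k)-F(x_*)\big)+\|u_k\|^2+\sum_{i=1}^k\frac{\tau\alpha_it_i^2}{L_i}\|y_i-x_i\|^2+\frac{2\tau t_{k+1}^2}{L_{k+1}}\delta_k\le\|x_0-x_*\|^2+\frac{2\tau}{L_1}\delta_0.\tag{8}$$

*Proof.* Subtract a constant from $f$ so that $F(x_*)=0$, and put $A_k:=2\tau t_k^2/L_k$. Fix $k\ge1$ and define

$$\begin{aligned}
\ell(z)&:=f(y_k)+\langle\nabla f(y_k),z-y_k\rangle+\phi(x_k)+\langle p_k,z-x_k\rangle-\epsilon_k,\\
q(z)&:=\frac{L_k}{2\tau}\Big(\|y_k-z\|^2-\big\|x_k-\tfrac{\tau}{L_k}v_k-z\big\|^2\Big).
\end{aligned}$$

We have $\ell\le F$, because $f$ is convex and $p_k\in\partial_{\epsilon_k}\phi(x_k)$. Moreover, $\nabla\ell=v_k+\frac{L_k}{\tau}(y_k-x_k)=-\nabla q$, so **$\ell+q$ is constant**. We evaluate it at two points.

*At $z=x_k$.* By definition, $\ell(x_k)=F(x_k)+\Delta_a^k-\frac{L_k}{2}\|y_k-x_k\|^2-\epsilon_k$. Adding $q(x_k)$ and using (3) divided by $2\tau L_k$, we get

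$$\begin{aligned}
(\ell+q)(x_k)&=F(x_k)+\Delta_a^k+\frac{(1-\tau)L_k}{2\tau}\|y_k-x_k\|^2-\frac{\tau}{2L_k}\|v_k\|^2-\epsilon_k\\
&\ge F(x_k)+\Delta_a^k+\frac{\alpha_k}{2}\|y_k-x_k\|^2-\delta_{k-1}.
\end{aligned}\tag{9}$$

*At $z=w:=(1-\frac1{t_k})x_{k-1}+\frac1{t_k}x_*$.* By (5), $t_k(y_k-w)=u_{k-1}$. By definition, $t_k(x_k-\frac{\tau}{L_k}v_k-w)=u_k$ and $F(x_{k-1})-\ell(x_{k-1})=\Delta_b^k+\Delta_c^k$. Since $\ell$ is affine and $\ell(x_*)\le0$,

$$(\ell+q)(w)\le\Big(1-\frac1{t_k}\Big)\big(F(x_{k-1})-\Delta_b^k-\Delta_c^k\big)+\frac{\|u_{k-1}\|^2-\|u_k\|^2}{A_k}.\tag{10}$$

The left-hand sides of (9) and (10) are equal. Multiplying by $A_k$ therefore gives

$$A_kF(x_k)+\|u_k\|^2+A_k\Delta^k+\frac{A_k\alpha_k}{2}\|y_k-x_k\|^2\le A_k\Big(1-\frac1{t_k}\Big)F(x_{k-1})+\|u_{k-1}\|^2+A_k\delta_{k-1}.$$

Conditions (4) and (7) say that $A_k(1-\frac1{t_k})\le A_{k-1}$ and $A_{k+1}\delta_k\le A_k\Delta^k$. As $F\ge0$, the energy $E_k:=A_kF(x_k)+\|u_k\|^2+A_{k+1}\delta_k$ satisfies

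$$E_k+\frac{A_k\alpha_k}{2}\|y_k-x_k\|^2\le E_{k-1}.$$

Summing these inequalities yields (8), because $E_0=\|x_0-x_*\|^2+\frac{2\tau}{L_1}\delta_0$. □

**Remark 1.** *The proof is valid in any real Hilbert space. It does not use the Lipschitz continuity of $\nabla f$, the bounds on $\alpha_k$, or the sign of $\delta_k$. Those hypotheses ensure that admissible steps exist and that the terms of (8) are nonnegative.*

The convergence rates can now be read off. Let $C$ denote the right-hand side of (8).

**Corollary 1.** *In Framework 1, suppose that $2t_k^2/L_k\ge(k+1)^2/\zeta$ for some $\zeta>0$ and all $k\ge1$. Then, for all $k\ge1$,*

$$F(x_k)-F(x_*)\le\frac{\zeta C}{\tau(k+1)^2},\qquad\delta_k\le\frac{\zeta C}{\tau(k+2)^2},\qquad\sum_{i=1}^\infty\alpha_i(i+1)^2\|y_i-x_i\|^2\le\frac{2\zeta C}{\tau}.$$

*If also $\inf_k\alpha_k>0$, then $\min_{1\le i\le k}\|y_i-x_i\|^2=o(1/k^3)$.*

*Proof.* The four terms on the left of (8) are nonnegative, so each is at most $C$. This gives the three bounds. The part of the series with $k/2<i\le k$ tends to zero and is at least $\frac{k^3}{8}(\inf_i\alpha_i)\min_{1\le i\le k}\|y_i-x_i\|^2$, which gives the last claim. □

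### 2.1. IFISTA with adaptive backtracking

The method proposed in [7] can be written as follows.

> **Algorithm 1.**
>
> **Data:** $x_0\in\mathbb{R}^n$, $\tau\in(0,1]$, $L_0>0$, $\alpha_0\in[0,\frac{1-\tau}{\tau}L_0]$, $\eta>1$, $\gamma\in[1,\eta]$, $\bar\delta_0\ge0$, and numbers $\vartheta_k\ge0$ with $\vartheta_0=0$.
>
> Set $y_1=x_0$ and $t_1=1$. For $k=1,2,\dots$:
>
> 1. For $r=0,1,\dots$, set
> $$L_k=\frac{\eta^rL_{k-1}}{1+\vartheta_{k-1}},\qquad\alpha_k=\frac{\gamma^r\alpha_{k-1}}{1+\vartheta_{k-1}},\qquad\delta_{k-1}=\frac{L_k}{t_k^2}\bar\delta_{k-1},$$
> and pick a triple satisfying (6). Stop at the first $r=:r_k$ for which $\Delta^k\ge0$.
> 2. Set $t_{k+1}=\frac12+\sqrt{\frac14+\frac{t_k^2}{1+\vartheta_k}}$ and compute $y_{k+1}$ from (5).
> 3. Choose $\bar\delta_k\in[0,\,t_k^2\Delta^k/L_k]$.

This is an instance of Framework 1. The ratio $\alpha_k/L_k$ never increases, so $\alpha_k$ stays admissible. The set in (6) is nonempty, as it contains the exact proximal gradient step with stepsize $\tau/L_k$, $v_k=0$ and $\epsilon_k=0$.

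Step 1 stops at the latest when $L_k\ge L_f$. Indeed, $\Delta_b^k$ and $\Delta_c^k$ are always nonnegative, and $\Delta_a^k\ge0$ for $L_k\ge L_f$ by the descent lemma $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac{L_f}2\|x-y\|^2$ [3, Lemma 5.7]. Finally, step 3 gives (7), and (4) follows from

$$t_{k+1}(t_{k+1}-1)=\frac{t_k^2}{1+\vartheta_k}\le\frac{L_{k+1}}{L_k}\,t_k^2.$$

The recursion for $t_k$ involves neither $L_k$ nor $r_k$, so momentum and stepsize can be bounded separately. Put

$$P_k:=\prod_{j=0}^{k-1}(1+\vartheta_j),\qquad R_k:=\sum_{j=1}^kr_j,\qquad\bar L:=\max\{L_0,\eta L_f\}.$$

**Corollary 2.** *For every $k\ge1$, Algorithm 1 satisfies*

$$\frac{L_0\eta^{R_k}}{P_k}=L_k\le\bar L,\qquad\alpha_k\ge\frac{\alpha_0}{P_k},\qquad\frac{k+1}{2\sqrt{P_k}}\le t_k\le k,\tag{11}$$

$$F(x_k)-F(x_*)\le\frac{2P_kL_k}{\tau(k+1)^2}\big(\|x_0-x_*\|^2+2\tau\bar\delta_0\big).\tag{12}$$

*In particular, the rate is $O(1/k^2)$ when $\{\vartheta_k\}$ is summable, since $P_k\le\exp(\sum_j\vartheta_j)$.*

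*Proof.* Multiplying the updates in step 1 gives $P_kL_k=L_0\eta^{R_k}$ and $P_k\alpha_k\ge\alpha_0$. If $r_k=0$, then $L_k\le L_{k-1}$. Otherwise $L_k/\eta$ was rejected, so $L_k<\eta L_f$. Hence $L_k\le\bar L$. Step 2 gives

$$\frac12+\frac{t_k}{\sqrt{1+\vartheta_k}}\le t_{k+1}\le t_k+1.$$

Thus each iteration increases $\sqrt{P_k}\,t_k$ by at least $\frac12$ and $t_k$ by at most $1$. Both start at $1$, which proves (11). Inserting the lower bound for $t_k$ into (8) proves (12). □

The relations (11) contain Lemmas 4, 5 and 6 of [7]. Taking logarithms in the first of them gives the bound on the number $R_k$ of rejected steps in [7, Proposition 1].

## 3. Discussion

### 3.1. Relation to earlier proofs

The ingredients of our proof have precedents. The energy, and the inequalities being combined, are those of [7]. The point $w$ is the one used by Chambolle and Dossal [6]. Affine minorants are the basis of Nesterov's estimate sequences [11]. Monteiro and Svaiter [10] build them from $\epsilon$-subgradients and read a relative error rule as a lower bound on the minimum of an affine function plus a quadratic. Our constant $\ell+q$ equals such a minimum, namely $\min_z\{\ell(z)+\frac{L_k}{2\tau}\|z-y_k\|^2\}$. Telescoping square roots, as in Corollary 2, is also standard; see, for example, [12].

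Our contribution is to use the constancy of $\ell+q$ as the entire one-step argument. We compare this with the three closest routes.

*The original proof.* Lemma 2 of [7] uses the three-point identity twice and completes a square to reach an inexact proximal gradient inequality. Lemma 3 applies that inequality at $x_*$ and at $x_{k-1}$, takes a weighted sum, and expands another square to recover $u_k$ and $u_{k-1}$. Here, the check $\nabla\ell=-\nabla q$ replaces all four quadratic identities. No norms have to be reassembled, because the two norms in $q$ are those of the error rule at $z=x_k$ and those of the energy at $z=w$.

*The short proof for exact FISTA.* The argument in [6], [3, Chapter 10] and [2, Appendix A] applies the proximal gradient inequality at $w$ and then uses the convexity of $F$. That inequality needs its own proof, which is longer for inexact steps; see [5, Proposition 5] and [9, Theorem 2.21].

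Even with the inequality granted, this argument does not give Theorem 1 as it stands. Writing $D:=F-\ell$, it retains at most the slack $D(w)$, whereas (7) allows the method to spend $(1-1/t_k)D(x_{k-1})$. The former can vanish while the latter is positive. For example, take $f(z)=z^2/2$, $\phi=0$, $\tau=L_k=1$, $\alpha_k=\epsilon_k=0$, $x_0=0$, $\delta_0=\frac12$, $x_1=v_1=1$ and $t_2=\frac32$. At $k=2$ we have $w=y_2=\frac13$, so $D(w)=0$, while $D(x_1)=\frac29$. Evaluating $\ell$ at $w$, rather than $F$, avoids this loss.

*Estimate sequences.* The analyses in [10] and [5, Section 5] accumulate the minorants of all iterations, identify the minimizer of the regularized aggregate, and bound its minimum by induction. Our proof uses only the current minorant and solves no minimization problem.

### 3.2. The rate of the residuals

Corollary 1 of [7] also asserts that $\|x_k-y_k\|^2=o(1/k^3)$ along the whole sequence. Its hypotheses are that $\tau<1$, $\inf_k\alpha_k>0$, $L_k$ is bounded above and away from zero, and $t_k^2/L_k$ has exact order $k^2$. The argument there takes the terms of a convergent series to be $o(1/k)$, which need not hold. The next result shows that the minimum in our Corollary 1 cannot be removed.

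**Proposition 1.** *Some instance of Framework 1 satisfies these hypotheses and has $k^3\|x_k-y_k\|^2\ge1$ for infinitely many $k$.*

*Proof.* Take $n=1$, $f=0$, $x_0=1$, $\tau=L_k=\frac12$, $\alpha_k=\frac14$, $v_k=\delta_k=0$, and $t_k=\frac{k+1}2$ for $k\ge1$. The hypotheses hold, and Framework 1 reduces to $y_1=x_0$ and

$$y_{k+1}=x_k+\tfrac{k-1}{k+2}(x_k-x_{k-1}),\qquad y_k-x_k\in\partial_{\epsilon_k}\phi(x_k),\qquad8\epsilon_k\le|x_k-y_k|^2.$$

We build the iterates in stages and define $\phi$ afterwards. A stage starts at an index $m$ with $y_{m+1}=x_m=d\in(0,1]$, the first one at $m=0$. Choose an integer $N>m$ so large that $Nd^2\ge16$ and $d/(N-m)$ is at most the slope $s$ of the previous stage, if there is one. Put $d':=(d/(16N))^2$.

For $m<k\le N$, let $x_k:=y_k-s$ and $\epsilon_k:=0$, with $s>0$ to be fixed. The decrements $e_k:=x_{k-1}-x_k$ satisfy $e_{m+1}=s$ and $e_{k+1}=s+\frac{k-1}{k+2}e_k$. They are therefore positive, nondecreasing and proportional to $s$. Fix $s$ so that $x_N=d'$. Then $s\le d/(N-m)\le1$ and $d/(2N)\le e_N\le1$.

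End the stage with $x_{N+1}:=d'$ and $\epsilon_{N+1}:=2d'$. The residual $h:=x_{N+1}-y_{N+1}=\frac{N-1}{N+2}e_N$ lies in $[\frac d{4N},1]$, so

$$8\epsilon_{N+1}=\frac{d^2}{16N^2}\le h^2,\qquad(N+1)^3h^2\ge\frac{Nd^2}{16}\ge1.$$

Since $y_{N+2}=x_{N+1}=d'$, the next stage can start at $m=N+1$.

The intervals $[d',d]$ cover $(0,1]$. Let $\phi$ be $+\infty$ outside $[0,1]$ and continuous on $[0,1]$, with $\phi(0)=0$ and slope $s$ on the interval $[d',d]$ of each stage. The slopes do not increase from one stage to the next, so $\phi$ is closed and convex. Also, $0\le\phi(z)\le z$ on $[0,1]$.

It remains to check the inclusions. For $m<k\le N$, we have $x_k\in[d',d]$, so $y_k-x_k=s\in\partial\phi(x_k)$. For $k=N+1$, we have $\phi(d')-h(z-d')-2d'\le0\le\phi(z)$ for all $z\in[0,1]$, so $-h\in\partial_{2d'}\phi(d')$. □

## 4. Conclusions

The main theorem of [7] follows from evaluating one constant function at the new iterate and at a convex combination of the previous iterate and a minimizer. Inexactness, variable stepsizes and the delay need no separate treatment, because the corresponding terms appear directly in these two values. Together with two scalar recursions, this gives a complete proof of the $O(1/k^2)$ rate of IFISTA with adaptive backtracking.
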